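\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,bm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ba}{{\bm{a}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\calA}{{\mathcal{A}}}
\newcommand{\calG}{{\mathcal{G}}}
\newcommand{\calV}{{\mathcal{V}}}
\newcommand{\bbR}{{\mathbb{R}}}

\begin{document}
\title{Elementary Convergence Analysis of\\ Blurring Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
The blurring mean shift (BMS) algorithm clusters data by repeatedly moving
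every point to a kernel-weighted average of the current points. Yamasaki and
Tanaka proved its convergence, with rate bounds, using subanalytic geometry
and the {\L}ojasiewicz inequality for smooth kernels and a separate argument
for non-smoothly truncated kernels. We give one short, self-contained proof
for both classes. Its main observation is that the suitably normalized
objective function tends to an integer, so that the remaining increase of the
objective can be read off from the current points. The proof requires neither
smoothness nor subanalyticity, and it improves the worst-case rate bound from
polynomial to exponential. One further estimate gives the cubic and
finite-time convergence results. A four-point example shows that convergence
need not be faster than exponential.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:Intro}
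\IEEEPARstart{T}{he} blurring mean shift (BMS) algorithm \cite{FH,Cheng}
starts from data points $\by_{1,i}=\bx_i\in\bbR^d$,
$i\in[n]:=\{1,\ldots,n\}$, and computes
\begin{align}
\label{eq:BMS}
  \by_{t+1,i}
  =\frac{\sum_{j=1}^n G\bigl(\frac{\by_{t,i}-\by_{t,j}}{h}\bigr)\by_{t,j}}
  {\sum_{j=1}^n G\bigl(\frac{\by_{t,i}-\by_{t,j}}{h}\bigr)},
  \quad i\in[n].
\end{align}
Here $h>0$ is a bandwidth, and the weight function $G$ is derived from a
kernel $K$. Indices whose points have a common limit form a \emph{cluster}.
One therefore wants to know that the limits exist and how quickly they are
approached, especially when there are several clusters.

Yamasaki and Tanaka \cite{YT} answered these questions for two classes of
kernels, viewing \eqref{eq:BMS} as an ascent method for the sum $L$ of all
pairwise kernel values. For smooth subanalytic kernels they used the
{\L}ojasiewicz inequality and obtained a rate that is at worst polynomial.
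For non-smoothly truncated kernels they used a chain argument on the points.
They also gave conditions for cubic and finite-time convergence.

This paper gives a simpler proof of these results. Scale the kernel so that
its maximum is $1$. Summing \eqref{eq:BMS} over one side of a hyperplane
shows that the attraction between any two points is at most a constant times
the length of the step. The steps tend to zero, so every term of $L$
approaches the set $\{0,1\}$. The limit of $L$ is then, for all large $t$,
\emph{exactly} the number of terms that exceed $1/2$. Consequently each step
gains a fixed fraction of what remains to be gained, which proves convergence
and an exponential rate together. This rate holds for every kernel satisfying
the basic assumption of \cite{YT}, and to our knowledge it is new in that
generality.

Section~\ref{sec:Prep} fixes the setting, and Section~\ref{sec:Review}
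describes the known results and their proofs. Our theorems are stated in
Section~\ref{sec:Analysis}, where we also correct one boundary case of a
statement in \cite{YT}. They are proved in Section~\ref{sec:Proof}, which uses
no result from the cited literature. Section~\ref{sec:Conclusion} gives a
summary.

\section{Preparation}
\label{sec:Prep}
\subsection{Assumption on Kernel}
We rescale the data so that $h=1$. Multiplying $K$, and with it $G$, by a
positive constant does not affect \eqref{eq:BMS}, so we normalize the maximum
of $K$ instead of its integral. Every kernel allowed by
\cite[Assumption~1]{YT} then satisfies the following.

\begin{assumption}
\label{asm:K}
One has $K(\bx)=k(\|\bx\|^2/2)$, where the profile $k:[0,\infty)\to[0,1]$ is
continuous, convex, and non-increasing, with $k(0)=1$,
$\lim_{r\to\infty}k(r)=0$, and $k'(0+)>-\infty$.
\end{assumption}

The weight function is $G(\bx)=g(\|\bx\|^2/2)$, where
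$g_0:=g(0)=-k'(0+)$ and, for $r>0$, $-g(r)$ is any fixed subgradient of $k$
at $r$. Thus
\begin{align}
\label{eq:tangent}
  k(r')\ge k(r)-g(r)(r'-r),\quad r,r'\ge0.
\end{align}

\begin{definition}[Truncation]
Let $b:=\sup\{r\mid k(r)>0\}$ and $\beta:=\sqrt{2b}\in(0,\infty]$. The kernel
is \emph{truncated} if $b<\infty$, and \emph{non-smoothly truncated} if also
$k'(b-)<0$.
\end{definition}

\begin{proposition}[Elementary properties of the profile]
\label{prop:g}
Under Assumption~\ref{asm:K}:
\begin{itemize}
\item[\rm(a1)] $g$ is non-negative and non-increasing, positive on $[0,b)$,
and zero on $(b,\infty)$.
\item[\rm(a2)] $0<1-k(r)\le g_0r$ for $r>0$.
\item[\rm(a3)] If $K$ is non-smoothly truncated, the nonzero values of $g$
are bounded away from zero.
\end{itemize}
\end{proposition}

\subsection{Objective Function and BMS Graph}
A \emph{configuration} is a vector $\bu=(\bu_1,\ldots,\bu_n)\in\bbR^{nd}$.
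All norms are Euclidean. The \emph{objective function} \cite{Cheng} is
\begin{align}
  L(\bu):=\sum_{i,j=1}^nK(\bu_i-\bu_j).
\end{align}
We write $\by_t$ for the configuration at time $t$. When it has a limit
$\bar{\by}$, we measure the error by
\begin{align}
  e_t:=\|\by_t-\bar{\by}\|,\qquad \delta_t:=L(\bar{\by})-L(\by_t).
\end{align}

\begin{definition}[BMS graph \cite{YT}]
The graph $\calG_\bu$ on $[n]$ joins distinct $i$ and $j$ when
$G(\bu_i-\bu_j)>0$. It is \emph{singular} if $\bu_i=\bu_j$ for every edge
$\{i,j\}$. It is \emph{stable} if $\calG_{\bu'}=\calG_\bu$ for all $\bu'$
sufficiently near $\bu$.
\end{definition}

\section{Review of Previous Work}
\label{sec:Review}
\subsection{Convergence Guarantee and Rate Bounds for BMS}
Cheng \cite{Cheng} proved exponential convergence to a single point when all
pairs interact from the start. Carreira-Perpi\~n\'an \cite{CP} found cubic
convergence for Gaussian populations and kernels. The main results of
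\cite{YT}, which allow several clusters, can be collected as follows.

\begin{theorem}[{\cite[Theorems 4--6 and 8--10]{YT}}]
\label{thm:YT}
Let $K$ be an integrable kernel satisfying Assumption~\ref{asm:K}.
\begin{itemize}
\item[\rm(b1)] Suppose that $L$ is differentiable, with a Lipschitz gradient
and the {\L}ojasiewicz property, on the closed convex hull of a tail of
$(\by_t)$. (This holds if $K$ is subanalytic with a Lipschitz gradient.) Then
$(\by_t)$ converges to a stationary point $\bar{\by}$ of $L$, and the
components of $\calG_{\bar{\by}}$ are the clusters.
\item[\rm(b2)] In {\rm(b1)}, let $\theta\in[0,1)$ be the {\L}ojasiewicz
exponent at $\bar{\by}$. If $\theta<\frac12$, convergence takes finitely many
steps. If $\theta=\frac12$, then $e_t=O(q^t)$ and $\delta_t=O(q^{2t})$ for
some $q\in(0,1)$. If $\theta>\frac12$, then
$e_t=O(t^{-\frac{1-\theta}{2\theta-1}})$ and
$\delta_t=O(t^{-\frac1{2\theta-1}})$.
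\item[\rm(b3)] Suppose that $\calG_{\bar{\by}}$ in {\rm(b1)} is stable, or
instead that $K$ is non-smoothly truncated. Then $(\by_t)$ converges, the
above exponential bounds hold with some $q\in[\frac34,1)$, and
$\calG_{\by_t}$ is eventually constant, with the clusters as its components.
Convergence is cubic if $k$ has a Lipschitz derivative near $0$.
\item[\rm(b4)] If $K$ is non-smoothly truncated and $k$ is affine near $0$,
convergence takes finitely many steps.
\end{itemize}
\end{theorem}

The {\L}ojasiewicz property at $\bar{\by}$ with exponent $\theta$ means that,
for some $c>0$ and all $\bu$ near $\bar{\by}$ with $L(\bu)\le L(\bar{\by})$,
the gradient exists and satisfies
\begin{align}
\label{eq:Loj}
  \|\nabla L(\bu)\|\ge c\{L(\bar{\by})-L(\bu)\}^\theta\qquad(0^0:=0).
\end{align}
In \cite{YT} this inequality is imported from subanalytic geometry. It is
followed by an induction that bounds the length of the trajectory and by a
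case analysis in $\theta$. Non-smoothly truncated kernels are treated
separately, by constructing chains of points whose attractions would have to
cancel.

\subsection{Results from Opinion Dynamics}
\label{sec:HK}
For the Epanechnikov profile $k(r)=(1-r)_+$, where $a_+:=\max\{a,0\}$, the
rule \eqref{eq:BMS} is the Hegselmann--Krause model \cite{HK}. That model is
known to stop within a polynomial number of steps \cite{BBCN}. The function
$L$ appears in this literature as an energy, for general non-increasing
weights as well \cite{RMF,MT,JM}. Jabin and Motsch \cite{JM} proved
convergence in any dimension under regularity conditions on $g$, by first
establishing cluster formation and then following the cluster centers; see
also the survey \cite{PT}.

The existence of the limit, without a rate, also follows from a general
theorem of Touri and Nedi\'c \cite{TN} and Bolouki and Malham\'e
\cite[Theorem~4]{BM}. It concerns products of stochastic matrices whose
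diagonals are bounded below and whose weights across each cut are uniformly
comparable in the two directions. The proof in \cite{BM} uses monotone
weighted sums of sorted coordinates, as in \cite{HT}, followed by an
infinite-flow criterion and a perturbation argument. Such products may
converge arbitrarily slowly, so this theorem does not supply (b2). At an
unstable limit of a general smooth kernel, the only earlier rate bounds we
know are those obtained from \eqref{eq:Loj}.

\section{Convergence Analysis}
\label{sec:Analysis}
\subsection{Convergence Guarantee and Rate Bound for All Kernels}
\begin{theorem}[Exponential convergence]
\label{thm:main}
Under Assumption~\ref{asm:K}, the sequence $(\by_t)$ has a limit $\bar{\by}$,
and there is $q\in[\frac34,1)$ such that
\begin{align}
  e_t=O(q^t),\qquad 0\le\delta_t=O(q^{2t}).
\end{align}
For all $i,j\in[n]$, either $\bar{\by}_i=\bar{\by}_j$ or
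$\|\bar{\by}_i-\bar{\by}_j\|\ge\beta$.
\end{theorem}

For a truncated kernel the proof gives $q^2=1-1/\max\{3,n^5b^2g_0^2\}$,
whatever the dimension and the positions of the data. The next theorem covers
the two assertions of Theorem~\ref{thm:YT} that depend on the gradient.

\begin{theorem}[Stationarity and small {\L}ojasiewicz exponents]
\label{thm:stat}
Under Assumption~\ref{asm:K}:
\begin{itemize}
\item[\rm(c1)] If $L$ is differentiable at $\bar{\by}$, then
$\nabla L(\bar{\by})=\bm{0}$ and $\calG_{\bar{\by}}$ is singular.
\item[\rm(c2)] If $L$ has the {\L}ojasiewicz property at $\bar{\by}$ with
$\theta<\frac12$, then $\by_t=\bar{\by}$ for all large $t$.
\end{itemize}
\end{theorem}

\subsection{Refined Convergence Rate Bounds}
Convergence accelerates once different clusters stop interacting.

\begin{theorem}[Cubic and finite-time convergence]
\label{thm:fast}
Let Assumption~\ref{asm:K} hold, and suppose that $\calG_{\bar{\by}}$ is
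stable or that $K$ is non-smoothly truncated. Then, for all large $t$,
distinct $i$ and $j$ are joined in $\calG_{\by_t}$ if and only if
$\bar{\by}_i=\bar{\by}_j$, and
\begin{align}
\label{eq:fast}
  e_{t+1}\le2n\Bigl(1-\frac{g(e_t^2)}{g_0}\Bigr)e_t.
\end{align}
In particular:
\begin{itemize}
\item[\rm(d1)] If $g_0-g(r)=O(r)$ as $r\to0$, there are $p>0$ and $q\in(0,1)$
such that $e_{t+1}\le pe_t^3$ for large $t$, $e_t=O(q^{3^t})$, and
$\delta_t=O(q^{2\cdot3^t})$.
\item[\rm(d2)] If $g$ is constant near $0$, then $\by_t=\bar{\by}$ for all
large $t$.
\end{itemize}
\end{theorem}

The hypothesis of Theorem~\ref{thm:fast} cannot be omitted. The following
example shows this, and it also shows that unstable limits occur, a question
left open in \cite[Section~6]{YT}.

\begin{example}[An exactly exponential rate]
\label{ex:sharp}
Let $d=1$ and
\begin{align}
  G(x)=g_0\min\Bigl\{1,\frac{6(1-|x|)_+}{3+5|x|}\Bigr\},
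\end{align}
with $k(r)=\int_r^\infty g$ and $g_0$ chosen so that $k(0)=1$. This kernel
satisfies Assumption~\ref{asm:K} with $\beta=1$, is piecewise analytic, and
has a Lipschitz gradient. Take the four points $\pm(\frac12-\epsilon)$ and
$\pm(\frac12+2\epsilon)$ with $0<\epsilon\le\frac1{11}$. In units of $g_0$,
points of the same sign have weight $1$, the two inner points have weight
$\omega=6\epsilon/(4-5\epsilon)$, and all other weights vanish. The two
positive points move to
\begin{align}
  \frac{1+\epsilon-\omega(\frac12-\epsilon)}{2+\omega}
  =\frac12-\frac\epsilon4,\qquad
  \frac{1+\epsilon}2=\frac12+2\cdot\frac\epsilon4.
\end{align}
Each step thus replaces $\epsilon$ by $\epsilon/4$. Hence $e_{t+1}=e_t/4>0$,
and the two limit points $\pm\frac12$ are at distance exactly $\beta$.
\end{example}

\subsection{Derivation of Theorem~\ref{thm:YT}}
\label{sec:Derive}
Statement (b1) follows from Theorem~\ref{thm:main} and (c1). Statement (b2)
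follows from (c2) when $\theta<\frac12$, and from Theorem~\ref{thm:main}
otherwise. Statements (b3) and (b4) follow from Theorems~\ref{thm:main}
and~\ref{thm:fast}. The bounds of \cite{YT} for individual points follow from
$\|\by_{t,i}-\bar{\by}_i\|\le e_t$.

In (b3) and (b4), \cite{YT} further identifies the eventual graph with
$\calG_{\bar{\by}}$. This is immediate if $\calG_{\bar{\by}}$ is stable or the
algorithm stops, which covers \cite[Theorems~8 and~10]{YT}. For
\cite[Theorem~9]{YT}, it follows from Theorems~\ref{thm:main}
and~\ref{thm:fast} unless $g(b)>0$ and two limit points are at distance
exactly $\beta$. In that boundary case the identification is false, although
all the rate bounds remain valid.

\begin{example}[The boundary case occurs]
Take the cosine profile, $k(r)=\cos(\pi\sqrt r/2)$ for $r\le b=1$, with
$g(1)=\pi/4$. Start from $(0,\pm\epsilon_1)$ and $(\beta,0)$ in $\bbR^2$,
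where $0<\epsilon_1<\beta/2$. Since $0<g<g_0$ on $(0,1)$, induction shows that
the third point never interacts with the others, which are at
$(0,\pm\epsilon_t)$ with
\begin{align}
  0<\epsilon_{t+1}
  =\frac{g_0-g(2\epsilon_t^2)}{g_0+g(2\epsilon_t^2)}\,\epsilon_t<\epsilon_t.
\end{align}
Theorem~\ref{thm:main} gives $\epsilon_t\to0$. Every $\calG_{\by_t}$ has one
edge, whereas $\calG_{\bar{\by}}$ is a triangle.
\end{example}

\section{Proof of Theoretical Results}
\label{sec:Proof}
\subsection{Proof of Proposition~\ref{prop:g}}
Subgradients of a convex non-increasing function are non-positive and
non-decreasing. If $g(r)=0$, then $r$ minimizes $k$ by \eqref{eq:tangent}, so
$k(r)=0$ and $r\ge b$. On $(b,\infty)$ the profile vanishes, and so does $g$.
This proves (a1). Taking $r'=0$ or $r=0$ in \eqref{eq:tangent} gives
$g(r)r\le1-k(r)\le g_0r$. This proves (a2), since for every $r$ either
$g(r)>0$ or $k(r)=0$. Finally, (a3) holds because $g\ge-k'(b-)$ on $[0,b)$,
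and $g(b)$ is the only other value that can be nonzero.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
For a configuration $\bu$, put $G_{ij}:=G(\bu_i-\bu_j)=G_{ji}$ and
$s_i:=\sum_jG_{ij}\in[g_0,ng_0]$. One BMS step takes $\bu$ to $\bu+\bv$, where
\begin{align}
\label{eq:step}
  s_i\bv_i=\sum_jG_{ij}(\bu_j-\bu_i).
\end{align}
We need two estimates for this step. The first is the known ascent inequality
\cite[Lemma~1]{YT}; see \cite{RMF,MT,JM} for earlier forms.

\begin{lemma}
\label{lem:ascent}
$L(\bu+\bv)-L(\bu)\ge2g_0\|\bv\|^2$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:tangent} to each term of $L$, and use symmetry and
\eqref{eq:step}. For every $\bw\in\bbR^{nd}$ this gives
\begin{align}
\label{eq:minor}
\begin{split}
  &L(\bu+\bw)-L(\bu)\\
  &\quad\ge2\sum_is_i\bv_i^\top\bw_i
  -\frac12\sum_{i,j}G_{ij}\|\bw_i-\bw_j\|^2.
\end{split}
\end{align}
For $\bw=\bv$, the first term on the right is
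$\sum_{i,j}G_{ij}(\|\bv_i\|^2+\|\bv_j\|^2)$, so the right-hand side equals
$\frac12\sum_{i,j}G_{ij}\|\bv_i+\bv_j\|^2$. Keep only the terms with $i=j$.
\end{proof}

The second estimate is a quantitative form of the description of fixed points
in \cite[Theorem~7]{YT}. Summation across a cut, on which it rests, is a
familiar device in consensus theory \cite{HT,BM}.

\begin{lemma}
\label{lem:cut}
$G_{ij}\|\bu_i-\bu_j\|\le n^{3/2}g_0\|\bv\|$ for all $i,j\in[n]$.
\end{lemma}
\begin{proof}
We may suppose $\bu_i\ne\bu_j$. Let $\ba$ be the unit vector in the direction
of $\bu_j-\bu_i$, and let $\calA:=\{l\mid\ba^\top\bu_l\le\ba^\top\bu_i\}$. When
\eqref{eq:step} is summed over $\calA$, the pairs inside $\calA$ cancel:
\begin{align}
  \sum_{l\in\calA}s_l\,\ba^\top\bv_l
  =\sum_{l\in\calA,\;m\notin\calA}G_{lm}\,\ba^\top(\bu_m-\bu_l).
\end{align}
Every term on the right is non-negative, and the term $(l,m)=(i,j)$ is
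$G_{ij}\|\bu_i-\bu_j\|$. The left-hand side is at most $ng_0\sqrt n\|\bv\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L_t:=L(\by_t)$, and let $K_{tij}$ and $G_{tij}$ be the values of $K$
and $G$ at $\by_{t,i}-\by_{t,j}$.

There is a constant $B$ with $K_{tij}\le BG_{tij}$. If $b<\infty$, then
\eqref{eq:tangent} with $r'=b$ gives $B=b$. If $b=\infty$, take
$B=1/g(D^2/2)$ with $D$ the diameter of the data, since the points never leave
the convex hull of the data. By (a2), Lemma~\ref{lem:cut}, and
Lemma~\ref{lem:ascent},
\begin{align*}
  K_{tij}^2(1-K_{tij})
  &\le\tfrac12B^2g_0\,G_{tij}^2\|\by_{t,i}-\by_{t,j}\|^2\\
  &\le\tfrac14n^3B^2g_0^2\,(L_{t+1}-L_t).
\end{align*}
With $C:=\max\{3,n^5B^2g_0^2\}$, we obtain
\begin{align}
\label{eq:key}
  4\sum_{i,j}K_{tij}^2(1-K_{tij})\le C(L_{t+1}-L_t).
\end{align}

The sequence $(L_t)$ is non-decreasing and bounded by $n^2$, so it has a limit
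$L_\infty$. By \eqref{eq:key}, the distance from each $K_{tij}$ to $\{0,1\}$
tends to zero. Hence $N_t-L_t\to0$, where $N_t$ is the number of pairs
$(i,j)\in[n]^2$ with $K_{tij}>\frac12$. A convergent sequence of integers is
eventually constant, so $N_t=L_\infty$ for all large $t$. For such $t$,
\begin{align}
\label{eq:gap}
\begin{split}
  L_\infty-L_t=N_t-L_t
  &\le\sum_{(i,j):\,K_{tij}>1/2}(1-K_{tij})\\
  &\le C(L_{t+1}-L_t),
\end{split}
\end{align}
by \eqref{eq:key} again, as $4K_{tij}^2>1$ in this sum.

Thus $L_\infty-L_{t+1}\le q^2(L_\infty-L_t)$ with
$q:=\sqrt{1-1/C}\in[\frac34,1)$, and $L_\infty-L_t=O(q^{2t})$.
Lemma~\ref{lem:ascent} gives $\|\by_{t+1}-\by_t\|=O(q^t)$, so $(\by_t)$
converges and $e_t=O(q^t)$. By continuity, $L(\bar{\by})=L_\infty$ and
$K(\bar{\by}_i-\bar{\by}_j)\in\{0,1\}$. The value $1$ means
$\bar{\by}_i=\bar{\by}_j$ by (a2), and the value $0$ means
$\|\bar{\by}_i-\bar{\by}_j\|\ge\beta$.
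\end{proof}

Passing from an inequality such as \eqref{eq:gap} to an exponential rate is
classical \cite{Polyak}. The new step is to obtain \eqref{eq:gap} by rounding,
before the points are known to converge.

\subsection{Proof of Theorem~\ref{thm:stat}}
When $\bar{\by}$ is moved by $\bw$, a term of $L$ with value $0$ cannot
decrease. By (a2), a term with value $1$ decreases by at most
$g_0\|\bw_i-\bw_j\|^2/2\le g_0\|\bw\|^2$. Hence
\begin{align}
\label{eq:quad}
  L(\bar{\by})-L(\bar{\by}+\bw)\le n^2g_0\|\bw\|^2,\quad\bw\in\bbR^{nd},
\end{align}
and $\nabla L(\bar{\by})$ vanishes if it exists. Next, \eqref{eq:minor} is an
equality at $\bw=\bm{0}$, so $\partial L/\partial\bu_i=2s_i\bv_i$ wherever $L$
is differentiable. In (c1) we therefore have $\bv=\bm{0}$ at $\bar{\by}$, and
$\calG_{\bar{\by}}$ is singular by Lemma~\ref{lem:cut}.

In (c2), the same gradient formula, \eqref{eq:Loj}, and
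Lemma~\ref{lem:ascent} give
\begin{align}
  c\,\delta_t^\theta\le2ng_0\|\by_{t+1}-\by_t\|\le n\sqrt{2g_0\delta_t}
\end{align}
for large $t$. Since $\theta<\frac12$ and $\delta_t\to0$, this forces
$\delta_t=0$, and hence $\by_{t+1}=\by_t$, for all large $t$.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}
If $\bar{\by}_i=\bar{\by}_j$, then $G_{tij}>0$ for large $t$ by (a1). Suppose
that $\bar{\by}_i\ne\bar{\by}_j$, so that their distance is at least $\beta$.
If $\calG_{\bar{\by}}$ is stable, the distance exceeds $\beta$, because at
distance $\beta$ arbitrarily small perturbations give graphs both with and
without the edge $\{i,j\}$. Thus $G_{tij}=0$ for large $t$. If $K$ is
non-smoothly truncated, Lemma~\ref{lem:cut} gives $G_{tij}\to0$, and (a3)
leads to the same conclusion. This proves the assertion about the graph for
all $t\ge\tau$, say.

As in the proof of \cite[Theorem~8]{YT}, we now use that the weights within a
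cluster are nearly equal; centering at the mean shortens the calculation. Fix
$t\ge\tau$ and put $\eta:=1-g(e_t^2)/g_0$. Let $\calV$ be a cluster with limit
point $\bz$, and let $\bmu$ be the mean of $(\by_{t,j})_{j\in\calV}$. For
$i,j\in\calV$ we have $\|\by_{t,i}-\by_{t,j}\|^2/2\le e_t^2$, so
$|G_{tij}-g_0|\le\eta g_0$. The vectors $\by_{t,j}-\bmu$, $j\in\calV$, sum to
zero, and therefore
\begin{align}
\begin{split}
  \|\by_{t+1,i}-\bmu\|
  &=\frac{\bigl\|\sum_{j\in\calV}(G_{tij}-g_0)(\by_{t,j}-\bmu)\bigr\|}
  {\sum_{j\in\calV}G_{tij}}\\
  &\le\eta\sum_{j\in\calV}\|\by_{t,j}-\bmu\|\le\sqrt n\,\eta e_t.
\end{split}
\end{align}
The last step uses the Cauchy--Schwarz inequality and
$\sum_{j\in\calV}\|\by_{t,j}-\bmu\|^2\le\sum_{j\in\calV}\|\by_{t,j}-\bz\|^2$.
At time $t+1$ the cluster thus lies in a closed ball of radius
$\sqrt n\,\eta e_t$. Its points are afterwards averaged only with each other,
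so $\bz$ lies in the same ball. Hence
$\|\by_{t+1,i}-\bar{\by}_i\|\le2\sqrt n\,\eta e_t$ for every $i\in[n]$, which
gives \eqref{eq:fast}.

In (d1), \eqref{eq:fast} gives $e_{t+1}\le pe_t^3$, that is,
$\sqrt p\,e_{t+1}\le(\sqrt p\,e_t)^3$, for some $p>0$ and all large $t$.
Iterating from a time at which $\sqrt p\,e_t<1$ yields $e_t=O(q^{3^t})$ for
some $q\in(0,1)$, and \eqref{eq:quad} yields $\delta_t=O(q^{2\cdot3^t})$. In
(d2), the right-hand side of \eqref{eq:fast} vanishes for large $t$.\qed

\section{Conclusion}
\label{sec:Conclusion}
Two one-step estimates and a rounding argument show that the BMS algorithm
converges exponentially for every kernel satisfying Assumption~\ref{asm:K}.
They replace the subanalytic geometry, the trajectory-length induction, and
the separate chain argument of \cite{YT}. Table~\ref{tab:rates} lists the
resulting bounds for common kernels.

The analysis is asymptotic: it does not bound the time at which
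\eqref{eq:gap} starts to hold. Also, Example~\ref{ex:sharp} uses special
initial data, so it does not settle the conjecture of \cite{YT} that generic
data lead to a stable limit.

\begin{table}[!t]
\centering
\caption{Rate bounds given by Theorems~\ref{thm:main} and~\ref{thm:fast}.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Kernel or profile & Stable limit & Unstable limit\\
\midrule
Epanechnikov & finite time & finite time\\
Cosine & cubic & cubic\\
Bi-, tri-, quadweight & cubic & exponential$^\dagger$\\
$\{(1-r)_+\}^{3/2}$ & cubic & exponential$^\ddagger$\\
Gaussian, logistic, Cauchy & cubic & does not occur\\
\bottomrule
\end{tabular}
\par\smallskip
{\footnotesize $^\dagger$Polynomial in \cite{YT}.
$^\ddagger$Polynomial in \cite{YT}, under extra hypotheses.}
\end{table}

\begin{thebibliography}{99}
\bibitem{FH}
K.~Fukunaga and L.~Hostetler, ``The estimation of the gradient of a density
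function, with applications in pattern recognition,'' \emph{IEEE Trans. Inf.
Theory}, vol.~21, no.~1, pp.~32--40, 1975.
\bibitem{Cheng}
Y.~Cheng, ``Mean shift, mode seeking, and clustering,'' \emph{IEEE Trans.
Pattern Anal. Mach. Intell.}, vol.~17, no.~8, pp.~790--799, 1995.
\bibitem{YT}
R.~Yamasaki and T.~Tanaka, ``Convergence analysis of blurring mean shift,''
arXiv:2402.15146, 2024.
\bibitem{CP}
M.~\'A. Carreira-Perpi\~n\'an, ``Fast nonparametric clustering with Gaussian
blurring mean-shift,'' in \emph{Proc. Int. Conf. Machine Learning}, 2006.
\bibitem{HK}
R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence:
Models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5,
no.~3, 2002.
\bibitem{BBCN}
A.~Bhattacharyya, M.~Braverman, B.~Chazelle, and H.~L. Nguyen, ``On the
convergence of the Hegselmann-Krause system,'' arXiv:1211.1909, 2012.
\bibitem{RMF}
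M.~Roozbehani, A.~Megretski, and E.~Frazzoli, ``Lyapunov analysis of
quadratically symmetric neighborhood consensus algorithms,'' in \emph{Proc.
IEEE Conf. Decision and Control}, 2008.
\bibitem{MT}
S.~Motsch and E.~Tadmor, ``Heterophilious dynamics enhances consensus,''
\emph{SIAM Rev.}, vol.~56, no.~4, 2014; arXiv:1301.4123.
\bibitem{JM}
P.-E. Jabin and S.~Motsch, ``Clustering and asymptotic behavior in opinion
formation,'' \emph{J. Differential Equations}, vol.~257, no.~11,
pp.~4165--4187, 2014.
\bibitem{PT}
A.~Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic
social networks. Part II,'' arXiv:1801.06719, 2018.
\bibitem{TN}
B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,''
arXiv:1110.1751, 2011.
\bibitem{BM}
S.~Bolouki and R.~P. Malham\'e, ``Linear consensus algorithms based on
balanced asymmetric chains,'' arXiv:1204.6093, 2012.
\bibitem{HT}
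J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and
cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control},
vol.~58, no.~1, 2013; arXiv:1102.2361.
\bibitem{Polyak}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,''
\emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.
\end{thebibliography}
\end{document}
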